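# Learning Multi-Valued Functions without Separation: Minimax Rates from Channel Coding and Nonnegative Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

A channel vector can hold several values at once, but the usual decoding needs them to be well separated. This report determines how fast a $k$-valued function on $[0,1]^M$ can be learned when no separation is assumed. The values are angles or bounded real numbers. Each of $L$ training samples reveals one of them, chosen by an arbitrary unknown rule, in noise of known law. The learner returns $k$ hypotheses per input and is charged the distance from the true value to the nearest one. Suppose that $k\ge2$ is fixed, the inputs have bounded density, and the symmetric functions of the values are $\beta$-Hölder. We prove that in Gaussian noise the minimax error has order

$$\max\Big\{L^{-\frac{\beta}{(4k-2)\beta+M}},\ L^{-\frac{\beta}{k(2\beta+M)}}\Big\},$$

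up to a logarithmic factor at the transition $\beta=M/2$. For $\beta>M/2$ this is also the minimax rate, in the same loss, for mixtures of $k$ regressions with $\beta$-Hölder branches. Given $k$ and $\beta$, the rate is attained by linear channel models trained through $O(\log L)$ nonnegative least-squares problems of polynomial size.

**Keywords** Channel representation, multi-valued function, mixture of regressions, nonnegative least squares, minimax rate

## 1 Introduction

Many functions in computer vision have more than one value. An image may contain several objects, a view may fit several poses, and near an edge two surfaces compete. Johansson et al. [2004] learn such functions with a linear map between channel representations, computed by a projected Landweber method. Their model holds several values at once, provided that these are far apart. They prove that the iteration converges, and they support the quality of the learned function by experiment.

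We ask how many noisy samples are needed to learn a multi-valued function whose branches may cross, touch, or run close together. We also ask whether nonnegative least squares can succeed with that many.

For one branch of smoothness $\beta$ in $M$ variables, accuracy $\varepsilon$ takes about $\varepsilon^{-2-M/\beta}$ samples [Stone, 1982]. For $k$ constant values in Gaussian noise, accuracy $\varepsilon$ in Wasserstein distance takes about $\varepsilon^{-(4k-2)}$ [Heinrich and Kahn, 2018; Wu and Yang, 2020]. One can combine the two by smoothing the encoded samples and then decoding at each input. If the branches and their probabilities are smooth, this guarantees accuracy $\varepsilon$ from $\varepsilon^{-(2k-1)(2+M/\beta)}$ samples. The cost of the dimension is thus paid $2k-1$ times.

We show that, for predicting with $k$ hypotheses in Gaussian noise, the true sample size has order

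$$\varepsilon^{-(4k-2)-M/\beta}\quad\text{if }\beta>M/2,\qquad\qquad \varepsilon^{-k(2+M/\beta)}\quad\text{if }\beta<M/2 .$$

Here $\beta$ is the smoothness of the symmetric functions of the values. In the first regime the cost of the dimension is paid only once, and the answer is the same if the individual branches are smooth. Nothing is assumed about the rule that selects the observed branch. The result therefore covers discontinuous functions made of $k$ smooth branches, with an arbitrary set of discontinuities.

The method learns a nonnegative response that is small on the graph of the function, and reads the hypotheses from its roots. A first fit is accurate wherever these roots are spread out. The other inputs are refitted at finer and finer scales. The main new device is a convex penalty that spreads the roots whenever the data permit it. It ensures that, on the inputs being refitted, the ideal response is close to the previous fit.

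Section 2 gives the problem and the algorithm, and Section 3 the rate of convergence. Section 4 proves the lower bound and ends with a comparison with earlier work.

## 2 The Learning Problem and the Method

### 2.1 The Problem

Let $Z=[0,1]^M$ and $k\ge2$. Values lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, with distance $d(t,t')=|e^{\mathrm it}-e^{\mathrm it'}|$. Bounded real values are treated by scaling them into $[-\pi/2,\pi/2]$. Moving a hypothesis to the nearest point of that arc at most doubles its error.

A $k$-valued function consists of measurable maps $f_1,\dots,f_k:Z\to\mathbb T$, whose values may coincide. It is described, without reference to their order, by

$$p_z(\zeta)=\prod_{i=1}^k\big(\zeta-e^{\mathrm if_i(z)}\big). \tag{1}$$

The channel representation of a value $t$ is

$$u(t)=(\Psi_0(t),\dots,\Psi_{2k}(t))^T,\qquad \Psi_n(t)=\cos^{2k}\Big(\frac t2-\frac{\pi n}{2k+1}\Big). \tag{2}$$

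The Fourier coefficients of $\Psi_0$ of orders $-k,\dots,k$ are all nonzero. Hence these channels form a basis of the real trigonometric polynomials of degree at most $k$. They all have the same mean. We write $\mathbf 1=(1,\dots,1)^T$, and $|\cdot|$ for the Euclidean norm.

**Condition 1** *Let $\beta>0$, $B\ge1$ and $r=\lceil\beta\rceil-1$.*

*(i) The coefficients of $p_z$ have partial derivatives in $z$ of orders $0,\dots,r$ bounded by $B$. Those of order $r$ are Hölder continuous with exponent $\beta-r$ and constant $B$.*

*(ii) The samples $(z^l,u^l)\in Z\times\mathbb R^{2k+1}$, $l=1,\dots,L$, are independent and identically distributed. The law $P$ of $z^l$ has a density bounded by $B$. Further, $\mathbb E[|u^l|^2\mid z^l]\le B$ and*

$$\mathbb E[u^l\mid z^l=z]=\sum_{i=1}^k w_i(z)\,u(f_i(z))+w_0(z)\mathbf 1, \tag{3}$$

*where the $w_i$ are measurable and nonnegative, and $w_1+\dots+w_k\le1$.*

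Part (i) holds, with a suitable $B$, if the branches $f_i$ are $\beta$-Hölder. The term $w_0\mathbf 1$ allows uniformly distributed outliers. Part (ii) covers the following situations.

(a) *Noisy superposition.* The vector $u^l$ is a weighted sum of channel vectors plus centered noise of unknown law.

(b) *Mixture of regressions.* We observe $y^l=f_{I_l}(z^l)+\xi^l$, where $I_l=i$ with probability $w_i(z^l)$. The noise is independent of $(z^l,I_l)$ and has a known law with $\mathbb Ee^{\mathrm im\xi}\ne0$ for $1\le m\le k$. Then $\mathbb Eu(t+\xi)=\Xi u(t)$ for an invertible matrix $\Xi$, and we take $u^l=\Xi^{-1}u(y^l)$.

(c) *Discontinuous function.* This is (b) with all $w_i(z)\in\{0,1\}$.

A learner returns, for each $z$, a nonempty set $S(z)\subset\mathbb T$ of at most $k$ hypotheses. Its error is

$$\mathrm{err}_q(S)=\Big(\mathbb E\int_Z\sum_{i=1}^k w_i(z)\,d\big(f_i(z),S(z)\big)^q\,dP(z)\Big)^{1/q}. \tag{4}$$

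This is the loss of multiple-hypothesis prediction, see, e.g., [Rupprecht et al., 2017], applied to the noise-free value. A branch of weight zero is never observed and is not charged. The rate in question is

$$\varepsilon=\varepsilon_L=\max\Big\{L^{-\frac{\beta}{(4k-2)\beta+M}},\ L^{-\frac{\beta}{k(2\beta+M)}}\Big\}. \tag{5}$$

The first term is strictly larger exactly when $\beta>M/2$.

In Sections 2 and 3, $C$ and $c$ denote positive constants that depend only on $k,\beta,M,B$. We assume that $L$ exceeds such a constant.

### 2.2 Model and Decoding

Let $J$ be the least integer with $2^{J(2\beta+M)}\ge L$, and put $\eta=2^{-J\beta}$. Then

$$cL^{-1/2}\le\eta\le\varepsilon^k. \tag{6}$$

Dyadic cubes of level $j$ have side $2^{-j}$. Those of level $\lceil J\max(\beta,1)\rceil$ are called *cells*, and $[z]$ is the center of the cell that contains $z$.

The input channels of level $j\le J$ are the tensor Bernstein polynomials of degree $4r$ on the cubes of level $j$, extended by zero and evaluated at $[z]$. They form a nonnegative sparse vector $a^j(z)$. Let $V_j$ be the space of functions $z\mapsto Xa^j(z)$, where the columns of the linkage matrix $X$ lie in $\mathbf 1^\perp$. Then $V_{j-1}\subseteq V_j$ and $\dim V_j\le C2^{jM}$.

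The *response* of a vector $g\in\mathbf 1^\perp$ is

$$F_g(t)=1+\langle g,u(t)\rangle. \tag{7}$$

Responses are exactly the real trigonometric polynomials of degree at most $k$ and mean one. Let $N$ be the power of two in $[L,2L)$, and let $\mathbb T_N$ consist of the multiples of $2\pi/N$. We call $g$ *admissible* if $F_g\ge0$ on $\mathbb T_N$.

For admissible $g$, the discrete Fourier transform shows that the Fourier coefficients of $F_g$ have modulus at most one. Thus $|F_g''|\le2k^3$. Expanding at a minimum point gives $F_g\ge-\tau$ on $\mathbb T$, where $\tau=k^3\pi^2/N^2$. By the Fejér–Riesz theorem,

$$F_g(t)+\tau=\gamma\prod_{i=1}^k|e^{\mathrm it}-\zeta_i|^2,\qquad|\zeta_i|\le1. \tag{8}$$

The mean of the product lies in $[1,4^k]$, so $4^{-k}\le\gamma\le2$. We decode by

$$\mathrm{dec}(g)=\{\arg\zeta_1,\dots,\arg\zeta_k\},\qquad \arg0:=0. \tag{9}$$

### 2.3 The Algorithm

Put $\rho_s=2\pi2^{-s}$, and let $s_0$ be the least integer with $2^{s_0}\ge k+1$. If $\beta\le M/2$, let $j_0=0$ and $s_1=s_0$. If $\beta>M/2$, let $j_0$ and $s_1$ be the least integers with $2^{-j_0\beta}\le\varepsilon$ and $\rho_{s_1}\le\varepsilon$.

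In both cases $j_0\le J$. For $s_0\le s\le s_1$, the number $\rho_s$ is a multiple of $2\pi/N$, and

$$\rho_s\ge\varepsilon/2,\qquad 2^{-j_0\beta}\le C\rho_s,\qquad (k+1)\tau\le\min(\eta^2,\rho_s^{2k}). \tag{10}$$

Step $s$ uses its own batch of $n_s=\lfloor2^{s-s_1-1}L\rfloor$ samples. In that step we write

$$\Lambda_g(t)=\rho_s^{-2k}\sum_{m=0}^kF_g(t+m\rho_s). \tag{11}$$

Finally, let $K=2(k+1)(k+2)^{2k}$, and let $C_0\ge1$ be the constant in Proposition 5 below. It depends only on $k$.

**Algorithm 2** (Learning a Nonnegative Response).

*Initialization:* $\Omega_{s_0}=Z$ and $g^{s_0-1}=0$.

*Iterative step:* For $s=s_0,\dots,s_1$, let $\|\cdot\|_s$ be the norm of $L^2(\Omega_s,dz)$, and put

$$\hat\ell_s(g)=\frac1{n_s}\sum_{l\text{ in batch }s,\ z^l\in\Omega_s}\langle g(z^l),u^l\rangle. \tag{12}$$

Let $b_{j_0}=\rho_s$ and $\bar g_{j_0}=g^{s-1}$. For $j>j_0$, let $b_j=2^{-j\beta}$ and $\bar g_j=0$. Set

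$$\delta_j=\Big(\frac{2^{jM}}{n_s}\Big)^{1/2},\qquad\lambda_s=8C_0\Big(\eta^2+\sum_{j=j_0}^J\delta_jb_j\Big). \tag{13}$$

The unknowns are functions $g_j\in V_j$ restricted to $\Omega_s$, for $j_0\le j\le J$, and a function $\sigma$ on $\Omega_s$ that is constant on each cell. With $g=\sum_jg_j$, minimize

$$\hat\ell_s(g)+\sum_{j=j_0}^J\frac{\delta_j}{2b_j}\|g_j-\bar g_j\|_s^2+\frac{\lambda_s}2\|\sigma\|_s^2 \tag{14}$$

subject to

$$F_{g(z)}(t)\ge0,\qquad\Lambda_{g(z)}(t)+\sigma(z)\ge2K,\qquad z\in\Omega_s,\ t\in\mathbb T_N. \tag{15}$$

Call the resulting sum $g^s$, and put

$$\Omega_{s+1}=\Big\{z\in\Omega_s\ \Big|\ \min_{t\in\mathbb T_N}\Lambda_{g^s(z)}(t)\le K\Big\}. \tag{16}$$

*Output:* $S(z)=\mathrm{dec}(g^s(z))$, where $s\le s_1$ is the last index with $z\in\Omega_s$.

Each $\Omega_s$ is a union of cells, and a step with empty $\Omega_s$ is void. The term $\hat\ell_s$ asks for a small response at the true values. The second constraint in (15) charges for responses whose roots all lie within about $\rho_s$ of one point. Inputs where this nevertheless happens are passed to the next step.

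The following reduction is the one for least-distance programming in [Lawson and Hanson, 1974, Chapter 23].

**Proposition 3** *Problem (14)–(15) has a unique solution. It is obtained from any solution of one nonnegative least-squares problem, whose size is polynomial in $L$ for fixed $k,\beta,M$.*

**Proof.** The problem is feasible, with $g=0$ and large $\sigma$. It has $2N$ constraints per cell, and polynomially many cells. Choosing orthonormal bases, rescaling and completing the square bring it to the form $\min\{|\theta|^2\mid\Gamma\theta\ge h\}$, which has a unique solution. Let $x$ solve

$$\min\big\{|\Gamma^Tx|^2+(\langle h,x\rangle-1)^2\ \big|\ x\ge0\big\}, \tag{17}$$

and put $\alpha=1-\langle h,x\rangle$. Optimality gives $\Gamma\Gamma^Tx\ge\alpha h$, with equality where $x$ is positive. Hence $|\Gamma^Tx|^2=\alpha(1-\alpha)$, and $\alpha\ge0$.

If $\alpha=0$, then $\Gamma^Tx=0$. Any feasible $\theta$ then gives $1=\langle h,x\rangle\le\langle\Gamma\theta,x\rangle=0$, a contradiction. So $\alpha>0$, and $\theta=\Gamma^Tx/\alpha$ satisfies the optimality conditions with multiplier $2x/\alpha$. ∎

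Write (17) as $\min\{|Ax-b|^2\mid x\ge0\}$. By [Johansson et al., 2004, Theorem 6], the projected Landweber iteration $x\mapsto\max(0,x-DA^T(Ax-b))$ converges to a solution whenever $D$ is positive diagonal and $DA^TA$ has spectral radius below 2. The results below concern exact solutions.

## 3 Rate of Convergence

The upper bound is Theorem 7. It rests on three propositions. The first provides an ideal response, the second relates responses to their roots, and the third controls the steps of the algorithm. Condition 1 is assumed throughout this section.

**Proposition 4** *There are nonrandom $g_j^*\in V_j$, $0\le j\le J$, with the following properties. For all $z$, the vector $g^*(z):=g_J^*(z)$ is admissible, and*

$$|g_j^*(z)-g^*(z)|\le C2^{-j\beta},\qquad F_{g^*(z)}(f_i(z))\le C\eta^2,\quad i=1,\dots,k. \tag{18}$$

**Proof.** Let $v(z)\in\mathbb C^{k+1}$ be the coefficient vector of $p_z$ divided by its norm. This norm is at least one, so $v$ has $\beta$-Hölder norm at most $C$. On each cube of level $j$, let $v^j(z)$ be the Taylor polynomial of $v$ of degree $r$ at the center, evaluated at $[z]$. The size of the cells gives $|v(z)-v([z])|\le C\eta$. Therefore $|v^j(z)-v(z)|\le C2^{-j\beta}$.

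For $v\in\mathbb C^{k+1}$, the trigonometric polynomial

$$(2-|v|^2)\Big|\sum_{m=0}^kv_me^{\mathrm imt}\Big|^2+(1-|v|^2)^2 \tag{19}$$

has mean one. It therefore equals $F_{\phi(v)}(t)$, where $\phi:\mathbb C^{k+1}\to\mathbf 1^\perp$ is a real polynomial map of degree four. Take $g_j^*=\phi(v^j)\in V_j$. The first bound in (18) holds because $\phi$ is Lipschitz on bounded sets.

Since $|v^J|^2\le2$, the response of $g^*$ is nonnegative. The exact vector $v(z)$ has norm one, and its polynomial vanishes at $e^{\mathrm if_i(z)}$. So, for $v=v^J(z)$ and $t=f_i(z)$, both terms of (19) are at most $C\eta^2$. ∎

**Proposition 5** *Let $g,g'$ be admissible vectors, let $\rho=\rho_s$, and let $t\in\mathbb T$.*

*(i) We have $d(t,\mathrm{dec}(g))^{2k}\le C(F_g(t)+\tau)$.*

*(ii) If $\Lambda_g>K$ on all of $\mathbb T_N$, then $d(t,\mathrm{dec}(g))^{2k-2}\le C\rho^{-2}(F_g(t)+\tau)$.*

*(iii) We have $|g-g'|^2\le C_0\rho^2(2+\Lambda_g(t)+\Lambda_{g'}(t))$, where $C_0\ge1$ depends only on $k$.*

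**Proof.** With the roots in (8), put $R_g(t)=\max_i|e^{\mathrm it}-\zeta_i|$. The point $e^{\mathrm i\arg\zeta_i}$ is a nearest point of the circle to $\zeta_i$. Hence $d(t,\arg\zeta_i)\le2|e^{\mathrm it}-\zeta_i|$, and

$$F_g(t)+\tau\ge c\,d(t,\mathrm{dec}(g))^{2k-2}R_g(t)^2. \tag{20}$$

As $2R_g(t)\ge d(t,\mathrm{dec}(g))$, this proves (i).

Suppose that $R_g(t)\le\rho$, and take $t'\in\mathbb T_N$ within $\rho$ of $t$. For $0\le m\le k$, every root is within $(k+2)\rho$ of $e^{\mathrm i(t'+m\rho)}$. By (8), $\Lambda_g(t')\le K$. Under the assumption of (ii) we therefore have $R_g(t)>\rho$, and (20) applies.

In the proof of (iii), all constants depend only on $k$. The $k+1$ points $e^{\mathrm i(t+m\rho)}$ have mutual distances at least $2\rho/\pi$. So one of them, say $e^{\mathrm it'}$, is at distance at least $\rho/\pi$ from all $k$ roots. Then

$$R_g(t)\le R_g(t')+k\rho\le(1+k\pi)R_g(t').$$

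By (8) and (10),

$$\Lambda_g(t)+1\ge\rho^{-2k}\big(F_g(t')+\tau\big)\ge c\rho^{-2}R_g(t)^2. \tag{21}$$

The factor $\gamma$ in (8) is determined by the roots, since the mean is $1+\tau$. Thus $g$ is a Lipschitz function of $(\zeta_1,\dots,\zeta_k)$ on the closed polydisc. Every root of $g$ is within $R_g(t)+R_{g'}(t)$ of every root of $g'$. Hence $|g-g'|\le C(R_g(t)+R_{g'}(t))$, and (21) gives (iii). ∎

Define the total response on the graph, and the scaled error of the previous fit, by

$$\mathcal L_s(g)=\int_{\Omega_s}\sum_{i=1}^kw_i(z)F_{g(z)}(f_i(z))\,dP(z),\qquad e_s=\rho_s^{-2}\,\mathbb E\|g^{s-1}-g^*\|_s^2. \tag{22}$$

**Proposition 6** *For $s_0\le s\le s_1$ we have $e_s\le C$ and $\mathbb E\mathcal L_s(g^s)\le C\lambda_s$.*

**Proof.** Fix $s$ and condition on the earlier batches. This fixes $\Omega_s$ and $g^{s-1}$. Let $\ell_s$ be the expectation of the linear functional $\hat\ell_s$. Our functions take values in $\mathbf 1^\perp$, so (3) gives $\ell_s(g-g')=\mathcal L_s(g)-\mathcal L_s(g')$.

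Let $Y_j$ be the norm of $\hat\ell_s-\ell_s$ as a functional on $V_j$ restricted to $\Omega_s$. For an orthonormal basis $(\psi_m)$ of this space,

$$\mathbb EY_j^2=\sum_m\operatorname{Var}\hat\ell_s(\psi_m)\le\frac{B^2\dim V_j}{n_s}\le C\delta_j^2. \tag{23}$$

Denote the solution of (14)–(15) by $(g_j,\sigma)$. We compare it with

$$\tilde g_{j_0}=g^*_{j_0},\qquad\tilde g_j=g_j^*-g_{j-1}^*\quad(j>j_0).$$

These functions sum to $g^*$. Put $\Delta_j=g_j-\tilde g_j$.

Eliminating $\sigma$ replaces the last term of (14) by

$$\frac{\lambda_s}2\int_{\Omega_s}\Big(2K-\min_{t\in\mathbb T_N}\Lambda_{g(z)}(t)\Big)_+^2dz. \tag{24}$$

The segment from $(g_j)$ to $(\tilde g_j)$ satisfies the remaining constraint, so the right derivative of the objective along it is nonnegative. On this segment, the minimum in (24) is a minimum of finitely many affine functions. Its right derivative is therefore $\Lambda_{g^*(z)}(t_z)-\Lambda_{g^s(z)}(t_z)$ for some minimizer $t_z\in\mathbb T_N$ of $\Lambda_{g^s(z)}$. We choose $t_z$ constant on cells and put

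$$H_s=\int_{\Omega_s}\sigma(z)\Lambda_{g^*(z)}(t_z)\,dz\ge0. \tag{25}$$

Since $\sigma(z)=(2K-\Lambda_{g^s(z)}(t_z))_+$, we have $\sigma(z)\Lambda_{g^s(z)}(t_z)\le K^2$. Nonnegativity of the derivative thus gives

$$\hat\ell_s(g^s-g^*)+\sum_j\frac{\delta_j}{b_j}\langle g_j-\bar g_j,\Delta_j\rangle_s+\lambda_sH_s\le\lambda_sK^2. \tag{26}$$

We now use the two inequalities

$$\langle g_j-\bar g_j,\Delta_j\rangle_s\ge\tfrac12\|\Delta_j\|_s^2-\tfrac12\|\tilde g_j-\bar g_j\|_s^2,$$

$$|(\hat\ell_s-\ell_s)(\Delta_j)|\le\frac{\delta_j}{2b_j}\|\Delta_j\|_s^2+\frac{b_j}{2\delta_j}Y_j^2.$$

The terms in $\|\Delta_j\|_s^2$ cancel, and (26) yields

$$\mathcal L_s(g^s)+\lambda_sH_s\le\mathcal L_s(g^*)+\lambda_sK^2+\sum_j\Big(\frac{b_j}{2\delta_j}Y_j^2+\frac{\delta_j}{2b_j}\|\tilde g_j-\bar g_j\|_s^2\Big). \tag{27}$$

By Proposition 4, $\mathcal L_s(g^*)\le C\eta^2$, and $\|\tilde g_j-\bar g_j\|_s\le Cb_j$ for $j>j_0$. By (10) and (18),

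$$\tfrac12\|\tilde g_{j_0}-\bar g_{j_0}\|_s^2\le\|g^*-g^{s-1}\|_s^2+C\rho_s^2.$$

Take full expectations in (27). Using (23) and $\lambda_s\ge8C_0\delta_{j_0}\rho_s$, we obtain

$$\mathbb E\mathcal L_s(g^s)+\lambda_s\mathbb EH_s\le\lambda_s\Big(C+\frac{e_s}{8C_0}\Big). \tag{28}$$

As $\mathcal L_s(g^s)\ge-\tau\ge-\lambda_s$, it follows that $\mathbb EH_s\le C+e_s/(8C_0)$.

On $\Omega_{s+1}$ we have $\Lambda_{g^s(z)}(t_z)\le K$ and $\sigma(z)\ge K\ge1$. Proposition 5(iii) gives there

$$|g^s(z)-g^*(z)|^2\le C_0\rho_s^2\big(2+K+\sigma(z)\Lambda_{g^*(z)}(t_z)\big).$$

Integrating, and using $\rho_s=2\rho_{s+1}$, we get

$$e_{s+1}\le4C_0(2+K+\mathbb EH_s)\le C+\tfrac12e_s. \tag{29}$$

Admissible vectors are bounded, so $e_{s_0}\le C$. Hence $e_s\le C$ uniformly in $s$. The second claim now follows from (28). ∎

The bound on $H_s$ is what lets us work without any assumption on the weights. It controls all $k$ roots of the ideal response on $\Omega_{s+1}$, including those of branches that are rarely or never observed.

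**Theorem 7** *Assume Condition 1, and let $1\le q\le2k-2$. If $\beta\ne M/2$, the output of Algorithm 2 satisfies*

$$\mathrm{err}_q(S)\le C\varepsilon_L. \tag{30}$$

*If $\beta=M/2$, the bound holds with an additional factor $(\log L)^{1/(2k)}$.*

**Proof.** The measure in (4) has mass at most one, so $\mathrm{err}_q$ increases with $q$.

*Case I: $\beta\le M/2$.* There is one step, and

$$\lambda_{s_0}\le C\Big(\eta^2+L^{-1/2}\sum_{j=0}^J2^{j(M/2-\beta)}\Big).$$

Since $L^{-1/2}2^{JM/2}\le C\eta$, this is at most $C\eta^2$ if $\beta<M/2$. It is at most $C\eta^2\log L$ if $\beta=M/2$. Propositions 5(i) and 6 give $\mathrm{err}_{2k}(S)^{2k}\le C\lambda_{s_0}$. Now apply (6).

*Case II: $\beta>M/2$.* The terms $\delta_jb_j$ decrease geometrically for $j>j_0$. By (10), their sum is at most $C\delta_{j_0}\rho_s$. We also have

$$2^{j_0}\le2\varepsilon^{-1/\beta},\qquad n_s\ge cL\varepsilon/\rho_s,\qquad L^{-1/2}\varepsilon^{-M/(2\beta)}=\varepsilon^{2k-1}.$$

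Together with (6), these give

$$\rho_s^{-2}\lambda_s\le C\varepsilon^{2k-2}(\varepsilon/\rho_s)^{1/2}. \tag{31}$$

For $s<s_1$, Proposition 5(ii) applies on $\Omega_s\setminus\Omega_{s+1}$. On $\Omega_{s_1}$ we use Proposition 5(i) and the inequality $d^{2k-2}\le\rho_{s_1}^{2k-2}+\rho_{s_1}^{-2}d^{2k}$. Since $F_g+\tau\ge0$ for admissible $g$, each integral may be extended to all of $\Omega_s$. Proposition 6 then gives

$$\mathrm{err}_{2k-2}(S)^{2k-2}\le\varepsilon^{2k-2}+C\sum_s\rho_s^{-2}\big(\mathbb E\mathcal L_s(g^s)+\tau\big)\le\varepsilon^{2k-2}+C\sum_s\rho_s^{-2}\lambda_s .$$

By (31), the last sum is dominated by a geometric series and is at most $C\varepsilon^{2k-2}$. ∎

**Remark 8** If all $k$ weights are bounded below by a fixed positive number, the same rate holds for $\max_i d(f_i(z),S(z))$. Wherever the true values are more than twice this maximum apart, the hypotheses correspond to them one to one.

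## 4 Optimality of the Rate

We show that no method improves on (5). This includes methods that use the raw observations and know the weights.

**Theorem 9** *Consider the mixture model (b), with uniform inputs and Gaussian noise of fixed positive variance. Let $B$ be sufficiently large in terms of $k,\beta,M$ and the variance. There is $c>0$ such that, for all large $L$, every learner that returns at most $k$ hypotheses from the data $(z^l,y^l)$ satisfies*

$$\sup\,\mathrm{err}_1(S)\ge c\,\varepsilon_L. \tag{32}$$

*The supremum is over functions satisfying Condition 1, with constant positive weights that may be given to the learner. If $\beta\ge M/2$, it may be restricted to real branches of $\beta$-Hölder norm at most $B$.*

**Proof.** We use two families of measures $\sum_iw_i\delta_{x_i(\omega)}$, where $-1\le\omega\le1$. Each comes with integers $\nu$ and $\kappa$ and has these properties:

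1. The $x_i$ are smooth, and the $2k$ numbers $x_i(\pm1)$ are distinct.
2. The moments of order below $\nu$ are the same for $\omega$ and $-\omega$.
3. Symmetric polynomials of degree below $\kappa$ in the $x_i(\omega)$ do not depend on $\omega$.

*Family I, for $\beta\ge M/2$.* Let $x_i(\omega)=(-1)^i\,i\,\omega$, and let $w_i$ be proportional to $\big(i\prod_{m\ne i}|i^2-m^2|\big)^{-1}$, with $1\le m\le k$ in the product. The moment of order $2j+1$ is a multiple of

$$\sum_{i=1}^k\frac{(i^2)^j}{\prod_{m\ne i}(i^2-m^2)}.$$

This divided difference vanishes for $j\le k-2$. Even moments are unchanged when $\omega$ changes sign. So we may take $\nu=2k-1$ and $\kappa=1$.

*Family II, for $\beta<M/2$.* Let $w_i=1/k$, and let the $x_i(\omega)$ be the solutions of $T_k(x)=\omega/2$, where $T_k$ is the Chebyshev polynomial. They are real and simple. Only the constant term of the equation depends on $\omega$, so we may take $\nu=\kappa=k$.

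In either case put

$$h=\big\lceil L^{\kappa/(2\nu\beta+\kappa M)}\big\rceil^{-1},\qquad\alpha=h^{\beta/\kappa}. \tag{33}$$

Then $\alpha\ge c\varepsilon_L$ and $Lh^M\alpha^{2\nu}\le1$.

Divide $Z$ into cubes $Q$ of side $h$. Fix a smooth function with values in $[0,1]$ that is supported inside the unit cube and equals one on $[1/4,3/4]^M$. Let $\chi_Q$ be its rescaling to $Q$. For signs $\theta=(\theta_Q)$ define

$$f_i^\theta(z)=\alpha\,x_i(\omega_\theta(z)),\qquad\omega_\theta=\sum_Q\theta_Q\chi_Q. \tag{34}$$

We first check smoothness. Each coefficient of $p_z$ has the form $\Theta(\alpha,\omega_\theta(z))$, with $\Theta$ smooth on $[0,1]\times[-1,1]$. Its Taylor coefficient of order $m$ at $\alpha=0$ is a symmetric polynomial of degree $m$ in the $x_i(\omega)$. By property 3, its $\omega$-derivatives of positive order are $O(\alpha^\kappa)=O(h^\beta)$.

As a function of $z$, the coefficient therefore has oscillation $O(h^\beta)$, and derivatives of order $m\ge1$ of size $O(h^{\beta-m})$. Interpolating between the orders $r$ and $r+1$ proves Condition 1(i). In Family I, the same estimates hold for the branches themselves.

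Let $\theta,\theta'$ differ only on $Q$, and let $\varphi$ be the noise density. For $z\in Q$, the two conditional densities of $y$ are $\sum_iw_i\varphi(y-\alpha x_i(\pm\omega))$. For large $L$ we have $|\alpha x_i|\le1$. By Taylor's formula and property 2, the $\chi^2$ divergence between these densities is at most

$$C\alpha^{2\nu}\int_{\mathbb R}\frac{\sup_{|t|\le1}|\varphi^{(\nu)}(y-t)|^2}{\inf_{|t|\le1}\varphi(y-t)}\,dy\le C'\alpha^{2\nu}. \tag{35}$$

So the laws $\mathbb P_\theta,\mathbb P_{\theta'}$ of the whole sample have Kullback–Leibler divergence at most $C'Lh^M\alpha^{2\nu}\le C'$. By [Tsybakov, 2009, Lemma 2.6],

$$\int\min(d\mathbb P_\theta,d\mathbb P_{\theta'})\ge\tfrac12e^{-C'}. \tag{36}$$

Take $z$ with $\chi_Q(z)=1$. The $2k$ values of $f^\theta$ and $f^{\theta'}$ at $z$ have mutual distances at least $c\alpha$. Any set of at most $k$ hypotheses misses one of them by at least $c\alpha/2$. The weights are fixed and positive. By (36), the two expected losses at $z$ thus add up to at least $c'\alpha$.

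Average over $\theta$ and integrate over these points $z$, which have measure at least $2^{-M}$. This gives (32). ∎

**Remark 10** The lower bound also holds for the single-valued discontinuous functions of case (c). In (34), select the branch independently, with probabilities $w_i$, on each cube of a very fine partition. As the partition is refined, the probability that the $L$ training inputs and a test input lie in distinct cubes tends to one. On that event their labels are distributed as in the mixture model. The loss is bounded, so the error averaged over selections tends to the error in the mixture model.

We end this section by relating the results to earlier work.

Without an input variable, Heinrich and Kahn [2018] found the Wasserstein rate $L^{-1/(4k-2)}$. Wu and Yang [2020] attained it by a convex projection of the moments followed by Gauss quadrature. Theorem 9 combines their moment-matching principle with Assouad's method.

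With an input variable, Huang et al. [2013] analyze local likelihood estimation for smooth weights and transversally crossing branches. Chen et al. [2016] estimate nondegenerate modes of a smooth conditional density. Aragam and Yang [2023] prove uniform consistency for crossing branches under a separation condition at one point, and they allow an unknown noise law. Ho et al. [2022] obtain rates for over-specified mixtures of parametric experts. We know of no earlier minimax rate for unseparated nonparametric branches, nor of the transition in (5).

Reading values from the roots of a nonnegative polynomial with small expectation goes back to Pisarenko [1973], and for mixtures to Lindsay [1989]. Vidal et al. [2005] fit one polynomial that vanishes on several components. Marx et al. [2021] and Henrion et al. [2023] recover discontinuous functions by minimizing a fitted polynomial in the value variable. The weights in (14) follow the usual chaining argument. Our contribution to the method is the refinement (15)–(16), with the contraction (29). It is this part that improves the rate $L^{-1/(4k)}$ of a single fit to the optimal one when $\beta>M/2$.

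## 5 Conclusions and Discussion

Separation is not needed to learn a multi-valued function from $2k+1$ output channels. For the loss (4) with $1\le q\le2k-2$, Gaussian noise, and the class of Condition 1 with large $B$, Theorems 7 and 9 determine the minimax rate. The only gap is a logarithmic factor at $\beta=M/2$. The rate is reached by nonnegative least squares alone, without assigning samples to branches.

The method differs from that of Johansson et al. [2004]. Nonnegativity is imposed on the response, and the linkage matrices may have either sign. The nonnegative unknowns in (17) are, up to scaling, the multipliers of the constraints (15). We make no optimality claim for their original estimator.

Some questions remain open. For $\beta<M/2$, the branches in our lower bound are not uniformly $\beta$-Hölder, so the rate for that smaller class is not determined. The algorithm needs $k$ and $\beta$, and in the mixture model it needs the noise law. It returns hypotheses but does not estimate their weights. We have not tracked the dependence of the constants on $k$ and $M$, and we have not tested the method numerically.

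## References

B. Aragam and R. Yang. Uniform consistency in nonparametric mixture models. *Annals of Statistics*, 51, 2023.

Y.-C. Chen, C. R. Genovese, R. J. Tibshirani, and L. Wasserman. Nonparametric modal regression. *Annals of Statistics*, 44, 2016.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

D. Henrion, M. Korda, and J. B. Lasserre. Polynomial argmin for recovery and approximation of multivariate discontinuous functions. Preprint, 2023.

N. Ho, C.-Y. Yang, and M. I. Jordan. Convergence rates for Gaussian mixtures of experts. *Journal of Machine Learning Research*, 23, 2022.

M. Huang, R. Li, and S. Wang. Nonparametric mixture of regression models. *Journal of the American Statistical Association*, 108, 2013.

B. Johansson, T. Elfving, V. Kozlov, Y. Censor, and G. Granlund. The application of an oblique-projected Landweber method to a model of supervised learning. Report, Linköping University, 2004.

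C. L. Lawson and R. J. Hanson. *Solving Least Squares Problems*. Prentice-Hall, 1974.

B. G. Lindsay. Moment matrices: applications in mixtures. *Annals of Statistics*, 17, 1989.

S. Marx, E. Pauwels, T. Weisser, D. Henrion, and J. B. Lasserre. Semi-algebraic approximation using Christoffel–Darboux kernel. *Constructive Approximation*, 54, 2021.

V. F. Pisarenko. The retrieval of harmonics from a covariance function. *Geophysical Journal of the Royal Astronomical Society*, 33, 1973.

C. Rupprecht, I. Laina, R. DiPietro, M. Baust, F. Tombari, N. Navab, and G. D. Hager. Learning in an uncertain world: representing ambiguity through multiple hypotheses. In *International Conference on Computer Vision*, 2017.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

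R. Vidal, Y. Ma, and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27, 2005.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.
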